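# Pricing and Matching for Two-Sided Queues with a Bounded Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a platform that prices and matches customers and servers on a bipartite graph, with all arrival rates scaled by $\eta$. Varma et al. (2023) showed that the long-run profit loss relative to the fluid bound can be made $O(\eta^{1/3})$, and that this order is best possible within a restricted family of policies. We determine the optimal loss up to an additive constant. On every fixed graph it equals $K\eta^{1/3}+O(1)$, provided that the fluid-optimal rates are interior and the profit functions have negative, locally Lipschitz second derivatives. The lower bound covers all nonanticipating policies, and we construct a policy that attains it up to $O(1)$. No resource pooling or strict complementarity is assumed. The coefficient $K$ is given by a variational formula. It equals an explicit sum of Airy eigenvalues exactly when every redundant edge has a positive reduced cost. Otherwise, deleting redundant edges is suboptimal at leading order. On a homogeneous open chain with $n$ types per side, deletion forces a coefficient of order $n$, whereas $K$ lies between $cn^{1/3}$ and $Cn^{1/3}\log n$.

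**Keywords:** two-sided queues, dynamic pricing, dynamic matching, singular control, optimality gap

## 1. Introduction

In ride hailing, meal delivery and online labor markets, both sides of the market arrive over time and wait for a compatible partner. The platform can shorten the queues by moving its prices, but price fluctuations reduce its profit. Its matching decisions determine which queues hold the remaining imbalance.

Varma, Bumpensanti, Maguluri and Wang (2023), henceforth VBMW, model this trade-off by a two-sided queueing network. Their main theorem states that a two-price policy, combined with max-weight matching on the edges used by the fluid optimum, loses $O(\eta^{1/3})$ in a market of size $\eta$. They prove a lower bound of the same order for a parametric family of pricing rules. These results leave a gap of order $\eta^{1/3}$ between the guarantee and the best possible policy. We reduce that gap to $O(1)$.

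There are two difficulties. First, the graph may split into several pools, joined by edges that carry no fluid flow but cost nothing to use at the margin. The diffusion approximation is then a multidimensional control problem with a free boundary. The usual Taylor expansion would need third derivatives of its value function, which we do not have. Second, the imbalance of each pool must be kept in its cheapest queues, with only a bounded number of agents waiting elsewhere on average.

### 1.1. Summary of Results

In Section 3 we prove that the optimal loss is $K\eta^{1/3}+O(1)$ on every graph (Theorem 1). We use the concavity assumptions of VBMW, an interior fluid optimum, and a local Lipschitz condition on second derivatives. Without the Lipschitz condition the loss is $(K+o(1))\eta^{1/3}$. This strengthens both the upper bound (Theorem 2) and the lower bound (Theorem 3) of VBMW.

In Section 4 we study $K$. It has a closed form when the fluid problem is strictly complementary, and it is strictly smaller than that expression otherwise (Theorem 2). On an open chain, keeping the redundant edges improves the coefficient by a factor of order at least $n^{2/3}/\log n$ (Theorem 3).

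The $O(1)$ term depends on the instance. As in VBMW, statements about many types take $\eta\to\infty$ first.

### 1.2. Literature Review

**Dynamic Matching.** Gurvich and Ward (2014) control matching queues through an imbalance process, a form of the workload reduction of Harrison and Van Mieghem (1997). The closest bounded-gap results are those of Bušić and Meyn (2015) and Nguyen et al. (2026). They treat exogenous arrivals and a single bottleneck, so the workload is one-dimensional. Ata and Xu (2025) derive a multidimensional Brownian approximation formally and solve it numerically. The decomposition of a graph into pools appears in Afèche et al. (2022) and Varma and Maguluri (2021). Our policy uses the virtual queues of Nazari and Stolyar (2019), and its analysis uses the drift method of Eryilmaz and Srikant (2012).

**Dynamic Pricing for Queues.** Kim and Randhawa (2018) found the cube-root scale for a single-server queue and related it to drift control. Qu and Varma (2026) extend the single-server lower bound to general state-dependent policies and match it within a constant factor. Yang et al. (2025) obtain the two-sided trade-off up to logarithms when the demand and supply curves must be learned. To our knowledge, neither the leading coefficient nor a bounded gap was known for the model of VBMW.

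**Accuracy of Diffusion Approximations.** Ata and Gurvich (2012) and Abeille et al. (2022) bound optimality gaps through regularity estimates for a Hamilton–Jacobi–Bellman (HJB) equation. We instead smooth a subsolution, an idea due to Krylov (2000). What we add is a use of convexity that makes both smoothing errors second order, so that no regularity of the free boundary is needed. We bound second differences by a device familiar from singular control (see Hynd 2012). The logarithmic transformation behind Theorem 2 is classical (Holland 1977).

### 1.3. Notation

Unit vectors are written $\mathbf e_k$. We put $t^\pm=\max(\pm t,0)$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. For $\sigma>0$,
$$\Delta_k^\sigma f(z)=\sigma^{-2}\big[f(z+\sigma\mathbf e_k)+f(z-\sigma\mathbf e_k)-2f(z)\big],$$
and $\Delta_k^0f=\partial_{kk}f$. The subdifferential of a convex function $f$ is $\partial f$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the instance and may change between lines.

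## 2. Model

Let $G(N\cup M,E)$ be a bipartite graph with server types $i\in N$ and customer types $j\in M$. A generic type is denoted by $v$. Through its prices, the operator chooses $a_v(t)\in[0,\bar a_v]$, and type $v$ then arrives with intensity $\eta a_v(t)$. Given inverse demand curves $F_j$ and inverse supply curves $G_i$, put
$$R_j(a)=aF_j(a),\qquad R_i(a)=-aG_i(a).$$

The queue-length vector $q(t)\ge0$ starts at zero. A match on the edge $e=(i,j)$ subtracts $m_e=\mathbf e_i+\mathbf e_j$ from it. Each waiting agent of type $v$ costs $s_v>0$ per unit time. This is the holding cost model of VBMW.

A *policy* is any nonanticipating choice of rates and matches. It may be randomized and history dependent. The fluid problem is
$$\gamma^*=\max\Big\{\sum_vR_v(a_v):\ a=\sum_{e\in E}\chi_em_e,\ \chi\ge0,\ a\le\bar a\Big\}.\tag{1}$$
The *profit loss* of a policy is
$$L^\eta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Big[\eta\gamma^*-\eta\sum_vR_v(a_v(t))+s\cdot q(t)\Big]dt,\tag{2}$$
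and $L_*^\eta$ is its infimum over all policies.

**Assumption 1.** Each $R_v$ is continuous on $[0,\bar a_v]$, and in the interior it is twice continuously differentiable with $R_v''<0$. The optimal rates in (1) satisfy $0<a_v^*<\bar a_v$.

**Assumption 2.** Each $R_v''$ is Lipschitz in a neighborhood of $a_v^*$.

## 3. A Bounded Gap in the Large-Scale Regime

### 3.1. Fluid Model and Pools

Define
$$\pi_v=R_v'(a_v^*),\qquad b_v=-1/R_v''(a_v^*),\qquad r_e=-\pi\cdot m_e.$$
The *reduced cost* $r_e$ is the marginal cost of the server minus the marginal revenue of the customer.

Let $E_0$ be the set of edges that carry flow in some optimal solution of (1). Following VBMW, we call the other edges *redundant*. Let $E_1$ be the set of redundant edges with $r_e=0$. Thus $E_1=\emptyset$ means that (1) is strictly complementary.

The connected components $S_1,\dots,S_d$ of $(N\cup M,E_0)$ are the *pools*. Their imbalances are given by the linear map
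$$(Px)_k=\sum_{j\in S_k\cap M}x_j-\sum_{i\in S_k\cap N}x_i.$$
An arrival of type $v\in S_k$ changes $Pq$ by $\xi_v=P\mathbf e_v=\pm\mathbf e_k$. A match on $e$ changes it by $g_e=-Pm_e$. Let $\mathcal G$ be the convex cone generated by $\{g_e:e\in E_1\}$, with $\mathcal G=\{0\}$ if $E_1=\emptyset$.

**Lemma 1.** *Under Assumption 1:*

(a) *$r_e\ge0$ on $E$, $r_e=0$ on $E_0$, and some optimal flow $\chi^*$ is positive on all of $E_0$.*

(b) *$\ker P=\operatorname{span}\{m_e:e\in E_0\}$.*

(c) *There is $\theta\in\mathbb R^d$ with $\theta\cdot g_e\ge1$ for every $e\in E_1$.*

For pool $k$, let $s_k^c$ and $s_k^s$ be its smallest customer and server holding costs, and put
$$\Lambda_k=\sum_{j\in S_k\cap M}a_j^*=\sum_{i\in S_k\cap N}a_i^*,\qquad\beta_k=\sum_{v\in S_k}b_v,\qquad H_k(t)=s_k^ct^++s_k^st^-.$$
Finally, define
$$H(z)=\sum_kH_k(z_k),\quad Q(u)=\sum_k\frac{u_k^2}{2\beta_k},\quad Q^*(p)=\sum_k\frac{\beta_kp_k^2}2,\quad\mathcal A_\sigma=\sum_k\Lambda_k\Delta_k^\sigma .$$

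### 3.2. The Optimal Profit Loss

Call $f:\mathbb R^d\to\mathbb R$ *monotone* if $f(z+h)\ge f(z)$ for all $z$ and all $h\in\mathcal G$. A *test function* is a monotone $C^2$ function with bounded gradient. Define
$$K=\sup_{f\text{ test function}}\ \inf_{z\in\mathbb R^d}\big[\mathcal A_0f(z)-Q^*(\nabla f(z))+H(z)\big].\tag{3}$$
This is the HJB inequality for a Brownian motion with variances $2\Lambda_k$ that pays $H$ for its position, pays $Q$ for its drift, and may be pushed along $\mathcal G$ for free. Our proofs use only the definition (3).

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $C$ and $\eta_0$, depending only on the instance, such that for all $\eta\ge\eta_0$:*

(a) *every policy has $L^\eta\ge K\eta^{1/3}-C$;*

(b) *Algorithm 1 below has $L^\eta\le K\eta^{1/3}+C$.*

*Under Assumption 1 alone, both statements hold with $o(\eta^{1/3})$ in place of $C$.*

### 3.3. The Policy

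The policy is built from the value function of an auxiliary problem, defined in Appendix A.2. That problem keeps the Poisson noise of the queues but has real-valued controls, so its value function is convex.

**Lemma 2.** *For each $\delta\in(0,1]$ there are a number $K_\delta\in[0,C]$ and a convex monotone function $V=V_\delta:\mathbb R^d\to[1,\infty)$ with the following properties. The constant $C$ does not depend on $\delta$.*

(a) *For all $z,u\in\mathbb R^d$,*
$$\mathcal A_\delta V(z)+\frac{V(z+\delta u)-V(z)}\delta+Q(u)+H(z)\ge K_\delta.$$

(b) *For each $z$ there is $h\in\mathcal G$ such that $V(z+h)=V(z)$ and, for all $p\in\partial V(z)$,*
$$\mathcal A_\delta V(z)-Q^*(p)+H(z+h)\le K_\delta+\delta V(z).$$

(c) *For all $z$ and all $p\in\partial V(z)$,*
$$|p|\le C\sqrt{V(z)},\qquad0\le\Delta_k^\delta V(z)\le CV(z),\qquad\theta\cdot z\le CV(z),\qquad V(z)\le C\langle z\rangle^2.$$

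Set $\delta=\eta^{-1/3}$. The policy may *schedule* a match before both agents are present. The virtual queue $x$ equals arrivals minus scheduled matches, and it can have negative entries. Let $j_k$ and $i_k$ be a cheapest customer type and a cheapest server type of pool $k$. Define
$$\varphi(t)=\tfrac12\Big(t+\sqrt{t^2+B_0^2}\Big),\qquad x^\circ(\zeta)=\sum_k\big[\varphi(\zeta_k)\mathbf e_{j_k}+\varphi(-\zeta_k)\mathbf e_{i_k}\big],$$
$$z=\delta Px,\qquad y=x-x^\circ(Px).$$
Here $z$ is the scaled imbalance, and $y$ is the deviation from a nearly cheapest way of holding it. The constants $B_0\ge1$ and $\alpha\in(0,1]$ are fixed in Appendix B and do not depend on $\eta$.

**Algorithm 1.** Start with $x=0$. Apply rules 1–4 while $|z|\le\delta^{-1/3}$.

1. *Pricing.* Take $p=p(z)\in\partial V_\delta(z)$ and set $a_v=a_v^*-\delta b_v\,\xi_v\cdot p$.
2. *Matching within pools.* On each $e\in E_0$ with $m_e\cdot y>0$, schedule matches at Poisson rate $2\eta\chi_e^*$.
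3. *Matching across pools.* If $V_\delta(z+\delta g_e)=V_\delta(z)$ for some $e\in E_1$, schedule matches on the first such edge at Poisson rate $\alpha\eta$.
4. *Execution.* Carry out a scheduled match as soon as both of its queues are nonempty.
5. *Reset.* When $|z|>\delta^{-1/3}$, cancel the pending matches. For each waiting agent in turn, admit only one $E_0$-neighbor type $v$, at rate $\eta a_v^*$, and match the first arrival to that agent. When the system is empty, restart with $x=0$.

**Proposition 1.** *Under Assumptions 1 and 2, Algorithm 1 has $\delta L^\eta\le K_\delta+C\delta$ for all small $\delta=\eta^{-1/3}$. Under Assumption 1 alone, $\delta L^\eta\le K_\delta+o(1)$.*

**Remark 1 (Timing of matches).** The Markov decision process of VBMW makes matches only at arrival epochs. Algorithm 1 executes matches at rate $O(\eta)$, and its total arrival rate is always at least $c\eta$. Postponing each match to the next arrival therefore adds $O(1)$ to the mean queue length, and Theorem 1 is unchanged.

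### 3.4. Lower Bound

**Proposition 2.** *Under Assumption 1:*

(a) *$K_\delta\le K+C\delta$ for all small $\delta$.*

(b) *$\liminf_{\eta\to\infty}\eta^{-1/3}L_*^\eta\ge K$.*

(c) *If Assumption 2 also holds, then $\epsilon L_*^\eta\ge K_\delta-C\epsilon$ for all small $\epsilon=\eta^{-1/3}$ and all $\delta\in(0,\epsilon]$.*

*Proof of Theorem 1.* Proposition 1 and Proposition 2(a) give the upper bounds. Proposition 2(b) gives the lower bound under Assumption 1. Together these three statements imply $K_\delta\to K$ as $\delta\to0$. Letting $\delta\to0$ in Proposition 2(c), with $\eta$ fixed, gives $L_*^\eta\ge K\eta^{1/3}-C$. ∎

**Remark 2 (Why the remainder is bounded).** After scaling, the queues jump by $\epsilon=\eta^{-1/3}$. Smooth a convex function with a logistic kernel of width $w$. Its discrete and continuous second derivatives then agree up to a relative error of order $\epsilon^2/w^2$. Smoothing also changes $H$ by order $w$, but only near its kinks, and a corrector of size $w^2$ removes that change. The choice $w^2=\epsilon$ makes both errors $O(\epsilon)$, which is $O(1)$ in the original units.

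## 4. The Coefficient and the Large-System Regime: the Value of Redundant Edges

### 4.1. A Closed Form

For $s,s'>0$, let $\Xi(s,s')$ be the smallest positive root $x$ of
$$s^{1/3}\,\mathrm{Ai}'\!\Big(\frac{-x}{s^{2/3}}\Big)\mathrm{Ai}\Big(\frac{-x}{s'^{2/3}}\Big)+s'^{1/3}\,\mathrm{Ai}'\!\Big(\frac{-x}{s'^{2/3}}\Big)\mathrm{Ai}\Big(\frac{-x}{s^{2/3}}\Big)=0,\tag{4}$$
where $\mathrm{Ai}$ is the Airy function. In particular, $\Xi(s,s)=(1.01879\ldots)\,s^{2/3}$. Define
$$\kappa_k=\Big(\frac{2\Lambda_k^2}{\beta_k}\Big)^{1/3}\,\Xi(s_k^c,s_k^s).$$
Let $\bar\kappa$ be the same expression evaluated at $\sum_k\Lambda_k$, $\sum_k\beta_k$, $\min_ks_k^c$ and $\min_ks_k^s$.

**Theorem 2.** *Under Assumption 1,*
$$\bar\kappa\le K\le\sum_{k=1}^d\kappa_k.$$
*The second inequality is an equality if and only if $E_1=\emptyset$.*

Under the complete resource pooling condition of VBMW, the graph is connected and no edge is redundant (their Lemma 3). In that case $K=\bar\kappa$.

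Suppose that all $a_v^*$, $b_v$ and $s_v$ stay in a fixed compact subset of $(0,\infty)$. Then $\bar\kappa$ has order $(|N|+|M|)^{1/3}$. The cube-root lower bound in the number of types, which VBMW prove for symmetric policies on a symmetric complete graph, therefore holds for all graphs and all policies.

**Remark 3 (Comparison with two prices).** Take a single link with equal $b_v$ and equal holding cost $s$ on both sides. Consider the two-price policy of VBMW with threshold $\tau\eta^{1/3}$ and rate reduction $u\eta^{2/3}$ on each side. Its stationary law is uniform with geometric tails. With $t=1+\tau u/\Lambda$, its loss coefficient is
$$\frac{u^2}{\beta t}+\frac{s\Lambda(t^2+1)}{2ut}.$$
The minimum over $u$ and $\tau$ is $\sqrt3\,(\Lambda^2s^2/\beta)^{1/3}$, attained with $t=\sqrt3$. This exceeds $K$ by about 35%.

### 4.2. Keeping versus Deleting Redundant Edges

The modified max-weight policy of VBMW never uses a redundant edge. Apply Theorems 1 and 2 to the graph $(N\cup M,E_0)$, which has the same fluid optimum. It follows that any policy avoiding redundant edges has loss coefficient at least $\sum_k\kappa_k$. When $E_1\ne\emptyset$, it is therefore $\Omega(\eta^{1/3})$ away from optimal.

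The difference can be large. In the *homogeneous open chain* there are $n\ge2$ types on each side, and server $k$ is compatible with customer $k$ and, if $k<n$, with customer $k+1$. All customers share one demand curve, all servers share one supply curve, and $s_v=1$.

**Theorem 3.** *Consider the homogeneous open chain under Assumption 1. Any family of policies that avoids redundant edges has $\liminf_\eta\eta^{-1/3}L^\eta\ge cn$, whereas*
$$cn^{1/3}\le K\le Cn^{1/3}\log n.$$
*Here $c$ and $C$ depend on the two curves but not on $n$.*

Complete resource pooling fails on this graph, since every link is a separate pool. Nevertheless, its optimal coefficient is within a logarithmic factor of that of the complete graph.

## 5. Conclusion

Under Assumptions 1 and 2, the optimal profit loss in a two-sided queueing network is $K\eta^{1/3}+O(1)$ on every graph. Redundant edges with positive reduced cost can be deleted at a bounded cost, while deleting all those with zero reduced cost raises the leading coefficient. When edges of the second kind are present, our policy requires solving a dynamic program whose dimension is the number of pools. We have not determined how the remainder grows with the graph, or whether the logarithm in Theorem 3 is necessary.

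## Appendix A. Fluid and MDP Analysis

### A.1. Proof of Lemma 1 and a Loss Identity

(a) The bounds $a\le\bar a$ are slack. The derivative of the objective of (1) in $\chi_e$ is $-r_e$, so it is nonpositive, and it vanishes whenever $\chi_e>0$ at an optimum. Averaging optimal flows gives $\chi^*$.

(b) We have $Pm_e=0$ for $e\in E_0$. The edges of a spanning tree of $S_k$ give $|S_k|-1$ independent vectors, so the dimensions agree.

(c) Suppose $\sum_{e\in E_1}t_eg_e=0$ with $t\ge0$ and $t\ne0$. By (b), $\sum_{E_1}t_em_e=\sum_{E_0}t'_em_e$ for some real numbers $t'_e$. Adding a small multiple of $t-t'$ to $\chi^*$ gives an optimal flow that uses a redundant edge, a contradiction. Thus $0$ is not in the convex hull of $\{g_e:e\in E_1\}$, and separation gives $\theta$. ∎

Define
$$D_v(a)=R_v(a_v^*)+\pi_v(a-a_v^*)-R_v(a).$$
Assumption 1 gives $D_v(a)\ge c(a-a_v^*)^2$ on $[0,\bar a_v]$. Under Assumption 2, for all $a\in[0,\bar a_v]$ and $t\in\mathbb R$,
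$$\Big|D_v(a)-\frac{(a-a_v^*)^2}{2b_v}\Big|\le C|a-a_v^*|^3,\qquad(a-a_v^*)t+D_v(a)\ge-\frac{b_vt^2}2-C|t|^3.\tag{5}$$
The second bound follows from the first, because its left side is minimized at a point with $|a-a_v^*|\le C|t|$. Under Assumption 1 alone, the cubic terms become $o(|a-a_v^*|^2)$ and $o(t^2)$ near zero.

Let $Y_e(T)$ count the matches on $e$ up to time $T$. Lemma 1(a) gives $\pi\cdot a^*=0$. Hence
$$\sum_vR_v(a_v)=\gamma^*+\pi\cdot a-\sum_vD_v(a_v),\qquad\mathbb E\,\pi\cdot q(T)=\eta\,\mathbb E\int_0^T\pi\cdot a\,dt+\sum_er_e\,\mathbb EY_e(T).$$
The expected integral in (2) therefore equals
$$\mathbb E\int_0^T\Big[\eta\sum_vD_v(a_v)+s\cdot q\Big]dt+\sum_er_e\,\mathbb EY_e(T)-\mathbb E\,\pi\cdot q(T).\tag{6}$$
Since the intensities are bounded, this also holds at stopping times with finite mean.

### A.2. Proof of Lemma 2

Consider a process $X$ in $\mathbb R^d$ driven by independent Poisson clocks. For each $v$ it jumps by $\delta\xi_v$ at rate $a_v^*/\delta^2$. It also jumps by $\delta u$ at rate $1/\delta$. At time zero and after every clock ring, the controller adds some $h\in\mathcal G$ to the state and chooses $u\in\mathbb R^d$. Let $\widehat V(z)$ be the minimal value of
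$$\mathbb E\int_0^\infty e^{-\delta t}\,[H(X_t)+Q(u_t)]\,dt$$
from the initial state $z$.

With $h=0$ and $u=-X$, the drift of $|X|^2$ is at most $C-|X|^2$. So $\widehat V$ is finite and $\widehat V(0)\le C/\delta$. Define
$$K_\delta=\delta\inf\widehat V\in[0,C],\qquad V=\widehat V-\inf\widehat V+1.$$

Let $\Theta=\delta^{-2}\sum_va_v^*+\delta^{-1}$. Writing $z'=z+h$, the Bellman equation is
$$(\delta+\Theta)\widehat V(z)=\min_{h\in\mathcal G,\,u}\Big\{H(z')+Q(u)+\delta^{-2}\sum_va_v^*\widehat V(z'+\delta\xi_v)+\delta^{-1}\widehat V(z'+\delta u)\Big\}.\tag{7}$$
We use the following standard fact (Bertsekas and Shreve 1978, Chapter 9). If costs are nonnegative and each minimand in value iteration from zero has compact sublevel sets, then the iterates converge to the optimal cost, that cost solves the Bellman equation, and an optimal stationary policy exists.

Here each iterate is finite and convex, because partial minimization preserves convexity. The sublevel sets are compact because $H+Q$ is coercive. Thus $\widehat V$ is convex and solves (7). It is monotone because $h+\mathcal G\subset\mathcal G$ for every $h\in\mathcal G$.

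*Part (a).* Take $h=0$ in (7) and use $\delta\widehat V\ge K_\delta$.

*Part (b).* Let $(h,u)$ attain the minimum at $z$. The action $(0,u)$ is available at $z'=z+h$, so $V(z')\le V(z)$. Monotonicity gives equality. Equation (7) then reads
$$\delta\widehat V(z)=H(z')+Q(u)+\mathcal A_\delta V(z')+\frac{V(z'+\delta u)-V(z')}\delta.\tag{8}$$

Let $p\in\partial V(z)$. Since $V(z\pm h)\le V(z)$, we have $p\cdot h=0$, and hence $p\in\partial V(z')$. The two terms of (8) involving $u$ therefore sum to at least $Q(u)+p\cdot u\ge-Q^*(p)$. Monotonicity and $V(z')=V(z)$ give $\mathcal A_\delta V(z)\le\mathcal A_\delta V(z')$. Finally, $\delta\widehat V\le K_\delta+\delta V$. This proves (b).

*Part (c).* Under an optimal policy from $z$,
$$\mathbb E\int_0^Te^{-\delta t}Q(u_t)\,dt\le\widehat V(z)-e^{-\delta T}\inf\widehat V\le V(z)+K_\delta T.$$
Integrating against $e^{-T/2}\,dT$ gives $\int_0^\infty e^{-\delta t-t/2}\,\mathbb E|u_t|^2\,dt\le CV(z)$.

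Start a second process at $z+y$, with the same clocks and the same pushes $h$. Give it the control $u_t-Y_t$, where $Y_t$ is the difference between the two states. At rate $1/\delta$ this difference is multiplied by $1-\delta$, so $\mathbb E|Y_t|^2\le|y|^2e^{-t}$. The extra running cost is at most $C(|Y_t|+|u_t||Y_t|+|Y_t|^2)$. By the Cauchy–Schwarz inequality,
$$V(z+y)-V(z)\le C|y|\big(\sqrt{V(z)}+|y|\big).$$
Hence $|p|\le C\sqrt{V(z)}$ for $p\in\partial V(z)$, and $\sqrt V$ is $C$-Lipschitz.

Part (b) now gives $\mathcal A_\delta V(z)+H(z')\le CV(z)$. Each $\Delta_k^\delta V$ is nonnegative by convexity. Therefore $\Delta_k^\delta V(z)\le CV(z)$ and $|z'|\le CV(z)$. It follows that $\theta\cdot z\le\theta\cdot z'\le CV(z)$.

Finally, choose $z$ with $V(z)\le2$. Then $V(z')\le2$ and $|z'|\le C$. Since $\sqrt V$ is $C$-Lipschitz, we obtain $V\le C\langle\cdot\rangle^2$. ∎

## Appendix B. Proof of Proposition 1

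Let $\mathcal L$ be $\delta$ times the generator of the process under rules 1–4, and note that $\delta\eta=\delta^{-2}$. The drift estimates below concern states with $|z|\le\delta^{-1/3}$, and $\delta$ is small. On these states $|p|\le C\langle z\rangle$ and $|a-a^*|\le C\delta^{2/3}$, so the rates are feasible. Let $I=I(z)$ be the indicator that rule 3 is active.

**Step 1: The queues track their target.** Since $\varphi(t)-\varphi(-t)=t$, we have $y\in\ker P$. Also $0\le\varphi'\le1$ and $0\le\varphi''\le1/(2B_0)$. So the jumps of $y$ are bounded, uniformly in $B_0$.

At the rates $a^*$, each coordinate of $Px$ moves up and down at equal rates. The mean drift of $x^\circ(Px)$ due to arrivals is therefore $\eta\cdot O(B_0^{-1}+\delta^{2/3})$. Using $a^*=\sum_{E_0}\chi_e^*m_e$, the mean drift of $y$, divided by $\eta$, is
$$\sum_{e\in E_0}\chi_e^*m_e\big(1-2\cdot\mathbf 1\{m_e\cdot y>0\}\big)+O(B_0^{-1}+\alpha+\delta^{2/3}).$$
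The inner product of the sum with $y$ is $-\sum_{E_0}\chi_e^*|m_e\cdot y|$. By Lemma 1(b), this is at most $-c|y|$. Fix $B_0$ large and $\alpha$ small, so that the error term is at most $c/2$. Then
$$\mathcal L|y|^2\le\delta^{-2}(C-c|y|).\tag{9}$$

Let $n_e$ be the number of pending matches on $e$, so that $q=x+\sum_en_em_e$. Every edge with $n_e>0$ has an endpoint $v$ with $q_v=0$. At such a vertex $\sum_{e\ni v}n_e=-x_v\le|y_v|$, because $x^\circ\ge0$. Hence $\sum_en_e\le|y|_1$. Since $0\le\varphi(t)-t^+\le B_0/2$, we obtain
$$\delta\,s\cdot q\le H(z)+C\delta(1+|y|).\tag{10}$$
This bound also holds at the moment a reset is triggered.

**Step 2: Drift of $V$.** Put $d_v=[V(z+\delta\xi_v)-V(z)]/\delta$. For $v\in S_k$, convexity gives
$$0\le d_v-\xi_v\cdot p\le\delta\,\Delta_k^\delta V(z)\le C\delta\langle z\rangle^2.\tag{11}$$
Scheduled matches do not change $V(z)$. Thus
$$\mathcal LV=\mathcal A_\delta V-\sum_vb_v(\xi_v\cdot p)\,d_v\le\mathcal A_\delta V-2Q^*(p)+C\delta\langle z\rangle^3.$$

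Write the vector of Lemma 2(b) as $h=\sum_{E_1}t_eg_e$ with $t\ge0$. If some $t_e\ge\delta$, then
$$V(z)\le V(z+\delta g_e)\le V(z+h)=V(z),$$
so $I=1$. Otherwise $|h|\le C\delta$. In both cases $H(z)-H(z+h)\le C\delta+C\langle z\rangle I$. Lemma 2(b) now yields
$$\mathcal LV+Q^*(p)+H\le K_\delta+C\delta\langle z\rangle^3+C\langle z\rangle I.\tag{12}$$

**Step 3: A Lyapunov function that absorbs the errors.** Let
$$W_1=V+c_0\big(\langle z\rangle-3\,\theta\cdot z\big)+B_1,\qquad B_1\ge1.$$
By Lemma 2(c), we can fix $c_0>0$ with $3c_0\,\theta\cdot z\le V$. Then $W_1\ge c_0\langle z\rangle+B_1$.

A match scheduled by rule 3 lowers $\langle z\rangle-3\theta\cdot z$ by at least $\delta$, because $|g_e|\le\sqrt2$ and $\theta\cdot g_e\ge1$. Arrivals contribute at most $C(1+|p|)$ to the drift of this function. With (12) and $|z|\le\delta^{-1/3}$, we get
$$\mathcal LW_1\le C-H-\tfrac12Q^*(p)-cI/\delta.$$

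By (11), every jump of $W_1$ has size at most $C\delta(1+|p|)\le1$. The total jump rate under $\mathcal L$ is at most $C\delta^{-2}$. Taylor's theorem gives
$$\mathcal L(W_1^{13})\le13\,W_1^{12}\,\mathcal LW_1+CW_1^{11}(1+|p|^2),$$
with $C$ independent of $B_1$. Fix $B_1$ large enough that the $|p|^2$ term is absorbed by the $Q^*(p)$ term. Then
$$\mathcal L(W_1^{13})\le13\,W_1^{12}\,(C'-H-cI/\delta)$$
for some constant $C'$. On $\{H\le C'+1\}$ the function $W_1$ is bounded, uniformly in $\delta$. Therefore
$$\mathcal L(W_1^{13})\le C-c\langle z\rangle^{12}(1+I/\delta).\tag{13}$$

Put $W=V+A\delta W_1^{13}+A\delta^3|y|^2$. By (5),
$$\delta^{-2}\sum_vD_v(a_v)\le Q^*(p)+C\delta\langle z\rangle^3.\tag{14}$$
For every sufficiently large constant $A$, the bounds (9), (10) and (12)–(14) combine to give
$$\mathcal LW+\delta\Big[\eta\sum_vD_v(a_v)+s\cdot q\Big]\le K_\delta+CA\delta.\tag{15}$$

**Step 4: Resets.** Call the bracket in (15) the cost rate. Let $\tau$ be the time at which the first reset is triggered. Until then $z$ is a finite-state Markov chain that can exit from every state, so $\mathbb E\tau<\infty$. Dynkin's formula, Fatou's lemma and $W\ge0$ show that the expected cost up to $\tau$ is at most
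$$\delta^{-1}(K_\delta+CA\delta)\,\mathbb E\tau+W(0)-\mathbb EW(\tau).\tag{16}$$
Here $W(t)$ denotes the value at time $t$, and $W(0)\le C$ for small $\delta$.

Given the state at $\tau$, the reset has mean duration at most $C|q|/\eta$ and cost rate at most $C(\eta+|q|)$. By (10), $|q|\le C(\delta^{-4/3}+|y|)$. Using $|y|\le\delta^{-3}+\delta^3|y|^2$, the conditional mean cost of the reset is at most
$$C(|q|+\delta^3|q|^2)\le C\delta^{-3}+C\delta^3|y|^2.$$
On the other hand, $|z|>\delta^{-1/3}$ at time $\tau$, so
$$W(\tau)\ge c\,\delta^{-10/3}+A\delta^3|y|^2.$$
Fix $A$ large. For small $\delta$, the conditional mean cost of the reset is then at most $W(\tau)-W(0)$.

By (16), a full cycle has finite mean length, and its expected cost is at most $\delta^{-1}(K_\delta+C\delta)\,\mathbb E\tau$. The cycle ends with $q=0$ and uses only edges with $r_e=0$. So by (6) its expected profit loss equals its expected cost. The renewal–reward theorem gives $\delta L^\eta\le K_\delta+C\delta$.

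Assumption 2 was used only in (14). Without it, (14) holds with $\delta$ replaced on the right by some $\delta'\ge\delta$ that tends to zero. Use the coefficient $A\delta'$ for $W_1^{13}$ in $W$. The same proof then gives $\delta L^\eta\le K_\delta+C\delta'$. ∎

## Appendix C. Lower Bounds

### C.1. Two Lemmas

For $\sigma>0$ and $f:\mathbb R^d\to\mathbb R$, define
$$\mathcal B_\sigma f(z)=\min_{0\le a\le\bar a}\ \sigma^{-2}\sum_v\big\{a_v[f(z+\sigma\xi_v)-f(z)]+D_v(a_v)\big\}.$$
Put $d_v=[f(z+\sigma\xi_v)-f(z)]/\sigma$. Under Assumption 2, (5) gives
$$\mathcal B_\sigma f\ge\mathcal A_\sigma f-\frac12\sum_vb_vd_v^2-C\sigma\sum_v|d_v|^3.\tag{17}$$
Note also that $\frac12\sum_vb_v(\xi_v\cdot p)^2=Q^*(p)$.

**Lemma 3 (Verification).** *Let $\sigma=\eta^{-1/3}$. Suppose that $f$ is Lipschitz, that $f(z+\sigma g_e)-f(z)\ge-r_e$ for all $z$ and all $e\in E$, and that $\mathcal B_\sigma f+H\ge\ell$ everywhere. Then every policy has $\sigma L^\eta\ge\ell$.*

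*Proof.* Let $Z=\sigma Pq$, so that $\sigma\,s\cdot q\ge H(Z)$. Compensating the arrival jumps of $f(Z)$ gives
$$\mathbb Ef(Z(T))-f(0)\ge\frac{\ell T}\sigma-\mathbb E\int_0^T\Big[\eta\sum_vD_v(a_v)+s\cdot q\Big]dt-\sum_er_e\,\mathbb EY_e(T).$$
Hence (6) is at least $\ell T/\sigma-C_f\,\mathbb E|q(T)|$, where $C_f$ does not depend on $T$.

If $L^\eta<\infty$, then $\int_0^T\mathbb E|q|\,dt=O(T)$, because the $R_v$ are bounded. So $\mathbb E|q(T)|$ is bounded along some sequence $T\to\infty$. Divide by $T$ and take the limit along that sequence. ∎

For a monotone $f$, the condition on matches holds automatically on $E_0\cup E_1$. On the remaining edges $r_e>0$, so it holds once $\sigma\|\nabla f\|_\infty$ is small enough.

Let $\rho(t)=e^{-t}/(1+e^{-t})^2$ be the logistic density. For $\epsilon\in(0,1]$, put $w=\sqrt\epsilon$, $\rho_w(t)=\rho(t/w)/w$ and $\nu(z)=\prod_k\rho_w(z_k)$.

**Lemma 4 (Smoothing).** *Let $F$ be convex with at most quadratic growth, and let $U=F*\nu$. Then*
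$$|\Delta_k^\sigma U-\partial_{kk}U|\le\frac\epsilon4\,\partial_{kk}U\qquad\text{for }0\le\sigma\le\epsilon.$$
*Moreover, $\bar H=H*\nu$ satisfies $\partial_{kk}\bar H\le C/w$ and $0\le\bar H-H\le4\epsilon\sum_k\partial_{kk}\bar H$.*

*Proof.* We have $|\rho'|\le\rho$. Also $\rho''=\rho(1-6\rho)$ and $\rho\le1/4$, so $|\rho''|\le\rho$. The distribution $\partial_{kk}F$ is a nonnegative measure, and $\partial_{kk}U=(\partial_{kk}F)*\nu$. Therefore
$$|\partial_k^3U|\le w^{-1}\partial_{kk}U,\qquad|\partial_k^4U|\le w^{-2}\partial_{kk}U.$$
The first bound gives $\partial_{kk}U(z+t\mathbf e_k)\le3\,\partial_{kk}U(z)$ for $|t|\le\sigma\le w$. By Taylor's theorem and the second bound,
$$|\Delta_k^\sigma U-\partial_{kk}U|\le\frac{\sigma^2}{12}\cdot\frac3{w^2}\,\partial_{kk}U\le\frac\epsilon4\,\partial_{kk}U.$$

Each $H_k$ is a linear function plus a positive multiple of $|t|$. Direct integration gives $(|\cdot|*\rho_w)''=2\rho_w$ and
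$$0\le(|\cdot|*\rho_w)(t)-|t|=2w\log\big(1+e^{-|t|/w}\big)\le8w^2\rho_w(t).$$
This proves the statements about $\bar H$. ∎

### C.2. Proof of Proposition 2

*Part (b).* Let $f$ be a test function whose infimum in (3) is $\ell$. Convolve $f$ with a smooth probability density supported in a ball of radius $t$. Since $Q^*$ is convex and $H$ is Lipschitz, the result $\tilde f$ is a test function with infimum at least $\ell-Ct$. Its derivatives of orders one to three are bounded.

By Taylor's theorem and the $o(t^2)$ form of (5), we have $\mathcal B_\sigma\tilde f+H\ge\ell-Ct-o(1)$ uniformly as $\sigma\to0$. Apply Lemma 3, let $t\to0$, and take the supremum over $f$.

*Parts (a) and (c).* Let $0<\delta\le\epsilon$, with $\epsilon$ small. All constants below are independent of both parameters.

**Step 1: Smoothing.** Put $U=V_\delta*\nu\ge1$. It is smooth, convex and monotone. Lemma 2(c) and Jensen's inequality give $|\nabla U|\le C\sqrt U$, so $\sqrt U$ is $C$-Lipschitz. Lemmas 2(c) and 4 give $\partial_{kk}U\le\frac43\Delta_k^\delta U\le CU$. By convexity, the Hessian of $U$ has norm at most $CU$.

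Convolve Lemma 2(a) with $\nu$ for each fixed $u$. At a given point $z$, then choose $u_k=-\beta_k\partial_kU(z)$. We have $|u|\le C\sqrt{U(z)}$, and $U\le CU(z)$ on the segment from $z$ to $z+\delta u$. Taylor's theorem gives
$$\mathcal A_\delta U-Q^*(\nabla U)+\bar H\ge K_\delta-C\delta U^2.$$
By Lemma 4, it follows that for every $\sigma\in[0,\epsilon]$,
$$\mathcal A_\sigma U-Q^*(\nabla U)+\bar H\ge K_\delta-C\epsilon U^2.\tag{18}$$

**Step 2: Correction and truncation.** Let $J(z)=B\epsilon\,(\bar H(z)+B\,\theta\cdot z)$, where $B$ is a large constant. By Lemmas 1(c) and 4, $J$ is monotone and, for $\sigma\in[0,\epsilon]$,
$$\mathcal A_\sigma J\ge\bar H-H,\qquad|\nabla J|\le C\epsilon,\qquad0\le\partial_{kk}J\le C.\tag{19}$$
Define
$$\Phi(t)=\int_0^t\frac{dr}{1+\epsilon r^3},\qquad f=\Phi(U)+J.$$
Then $f$ is smooth and monotone, and
$$\|\nabla f\|_\infty\le C\sup_{t\ge1}\frac{\sqrt t}{1+\epsilon t^3}+C\epsilon\le C\epsilon^{-1/6}.\tag{20}$$
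In particular, $f$ is a test function.

Fix $z$, and write $U=U(z)$ and $\omega=\Phi'(U)\in(0,1)$. Then $1-\omega=\epsilon\omega U^3$. Put
$$\mathcal E=\epsilon(1+\omega U^3)=\epsilon+(1-\omega).$$
Within distance $\epsilon$ of $z$, the function $U(\cdot)$ takes values in $[U/2,2U]$. On that interval $\Phi'\le8\omega$ and $|\Phi''|\le C\epsilon\omega U^2$. Since $|\nabla U|^2\le CU$, Taylor's theorem for $\Phi$ gives
$$\mathcal A_\sigma\Phi(U)\ge\omega\,\mathcal A_\sigma U-C\mathcal E\qquad\text{for }0\le\sigma\le\epsilon.$$
Also $\nabla f=\omega\nabla U+\nabla J$, so $Q^*(\nabla f)\le\omega\,Q^*(\nabla U)+C\mathcal E$. Combining these bounds with (18) and (19),
$$\mathcal A_\sigma f-Q^*(\nabla f)+H\ \ge\ \omega(K_\delta-\bar H)+\bar H-C\mathcal E\ \ge\ K_\delta+(1-\omega)H-C\mathcal E.\tag{21}$$

For every constant $C_1$ there is a constant $C_2$ such that, for all $z$,
$$(1-\omega)H-C_1\mathcal E=(1-\omega)(H-C_1)-C_1\epsilon\ge-C_2\epsilon.\tag{22}$$
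This is immediate where $H\ge C_1$. Where $H<C_1$, the point $z$ is bounded. Then $U$ is bounded by Lemma 2(c), and $1-\omega\le\epsilon U^3=O(\epsilon)$.

Take $\sigma=0$ and $\epsilon=\delta$ in (21) and (22). The infimum in (3) for this $f$ is then at least $K_\delta-C\delta$. This proves (a).

**Step 3: Return to the queueing system.** Now take $\sigma=\epsilon=\eta^{-1/3}$. Within distance $\epsilon$ of $z$, the bounds of Step 2 and $\epsilon\omega U^3\le1$ give
$$|\nabla f|\le C(1+\omega\sqrt U),\qquad|\partial_{kk}f|\le C(1+\omega U).$$
Consequently,
$$\big|d_v^2-(\xi_v\cdot\nabla f(z))^2\big|+\epsilon|d_v|^3\le C\mathcal E.$$
By (17), (21) and (22), we have $\mathcal B_\epsilon f+H\ge K_\delta-C\epsilon$ everywhere. By (20), $\epsilon\|\nabla f\|_\infty\le C\epsilon^{5/6}$ is small. Lemma 3 therefore applies and proves (c). ∎

## Appendix D. Further Analysis of the Coefficient

Write $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_d)$.

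**Lemma 5.** *Let $\mu$ be a positive $C^1$ probability density on $\mathbb R^d$, and let $h:\mathbb R^d\to\mathcal G$ be measurable. If $|z|+|\nabla\log\mu|^2+|h|^2$ is $\mu$-integrable, then*
$$K\le\int\big[H+Q(\Lambda\nabla\log\mu-h)\big]\,\mu\,dz.$$

*Proof.* Let $f$ be a test function whose infimum in (3) is $\ell$. Multiply its inequality by $\mu$ and a smooth cutoff, and integrate by parts. The cutoff can be removed because $\nabla f$ is bounded. Since $h\cdot\nabla f\ge0$, we obtain
$$\ell\le\int\big[H-(\Lambda\nabla\log\mu-h)\cdot\nabla f-Q^*(\nabla f)\big]\,\mu\,dz.$$
Now use $-u\cdot p-Q^*(p)\le Q(u)$. ∎

### D.1. Proof of Theorem 2

Put $\alpha_k=2\Lambda_k^2/\beta_k$, and consider the eigenvalue problem
$$-\alpha_k\psi''+H_k\psi=\kappa\psi\qquad\text{on }\mathbb R.$$
On a half-line where $H_k(t)=s|t|$, the decaying solution is a multiple of $\mathrm{Ai}\big((s/\alpha_k)^{1/3}(|t|-\kappa/s)\big)$. The two halves can be joined in a $C^1$ fashion exactly when $x=\kappa\alpha_k^{-1/3}$ solves (4). Thus $\kappa_k$ is the lowest eigenvalue. Let $\psi_k>0$ be its eigenfunction, normalized in $L^2$.

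*Upper bound.* Apply Lemma 5 with $\mu=\prod_k\psi_k^2(z_k)$ and $h=0$. This gives
$$K\le\sum_k\int\big(\alpha_k\psi_k'^2+H_k\psi_k^2\big)=\sum_k\kappa_k.$$

Suppose that $e\in E_1$. Lemma 1(c) shows that $g_e=\mathbf e_k-\mathbf e_l$ with $k\ne l$. Let $O$ be the nonempty open set where $\psi_k'(z_k)>0>\psi_l'(z_l)$, and take $h=t\,g_e\mathbf 1_O$. With $u=\Lambda\nabla\log\mu$, the bound of Lemma 5 changes by
$$-t\int_O\Big(\frac{u_k}{\beta_k}-\frac{u_l}{\beta_l}\Big)\mu\,dz+t^2\,Q(g_e)\int_O\mu\,dz.$$
This is negative for small $t>0$. Hence $K<\sum_k\kappa_k$.

*Lower bounds.* For $\epsilon>0$, let $f_k=-(2\Lambda_k/\beta_k)\log(\psi_k+\epsilon)$. This is a $C^2$ function with bounded derivative, and
$$\Lambda_kf_k''-\frac{\beta_k}2f_k'^2+H_k=\kappa_k+(H_k-\kappa_k)\frac\epsilon{\psi_k+\epsilon}\ge\kappa_k-C\epsilon.$$
The last step holds because $\psi_k$ is bounded away from zero on $\{H_k\le\kappa_k\}$. If $E_1=\emptyset$, then $\sum_kf_k(z_k)$ is a test function, so $K\ge\sum_k\kappa_k$.

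In general, let $\bar f$ be the same one-dimensional function built from the parameters that define $\bar\kappa$. The entries of each $g_e$ sum to zero, so $\bar f(\sum_kz_k)$ is a test function. With $t=\sum_kz_k$, we have
$$H(z)\ge\big(\min_ks_k^c\big)t^++\big(\min_ks_k^s\big)t^-.$$
Therefore $K\ge\bar\kappa$. ∎

**Remark 4 (Explicit prices).** If $E_1=\emptyset$, Algorithm 1 can be run with
$$V(z)=1+\sum_k\frac{2\Lambda_k}{\beta_k}\log\frac{\max\psi_k}{\psi_k(z_k)}$$
in place of $V_\delta$. This function solves $\mathcal A_0V-Q^*(\nabla V)+H=K$, coordinate by coordinate. The Airy asymptotics give $|\nabla V|\le C\langle z\rangle^{1/2}$. The equation then bounds the second and almost-everywhere third derivatives by $C\langle z\rangle^{3/2}$. Taylor's theorem yields $|d_v-\xi_v\cdot p|\le C\delta\langle z\rangle^2$ and (12), with $K$ in place of $K_\delta$ and $I=0$. The rest of Appendix B applies with $\theta=0$. So Theorem 1(b) holds for these explicit prices.

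### D.2. Proof of Theorem 3

Constants in this proof do not depend on $n$.

In (1), the total customer rate equals the total server rate. By concavity, all optimal rates are therefore equal, and the edges $(k,k)$ can carry them. Customer 1 has only one neighbor, so induction shows that this flow is unique. Marginal revenues agree across customer types and marginal costs agree across server types, so $r_e=0$ on every edge.

There are thus $n$ identical pools, and $\mathcal G$ is generated by $g_k=\mathbf e_k-\mathbf e_{k+1}$ for $1\le k<n$. We have $\sum_k\kappa_k=n\kappa_1$ and $\bar\kappa=n^{1/3}\kappa_1$. Section 4.2 and Theorem 2 now give both lower bounds.

For the upper bound we apply Lemma 5 to a multiscale Gaussian density, in the spirit of the dyadic construction of Ajtai et al. (1984). Let $\Gamma=\log_2(2n)$.

**Blocks.** Let $r$ be the largest integer with $2(2^r-1)\le n$. From each end of $\{1,\dots,n\}$, cut consecutive blocks of lengths $1,2,\dots,2^{r-1}$. Split the middle part according to the binary expansion of its length. There are at most three blocks of each length, so $\sum_B|B|^{1/3}\le Cn^{1/3}$. Moreover,
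$$\min(k,n-k)\ge|B|\qquad\text{whenever }k,k+1\in B.\tag{23}$$

**The density.** On a block $B$, use the orthonormal Haar basis. It consists of the constant vector $|B|^{-1/2}\mathbf 1_B$ and one vector $\phi_J$ for each dyadic subinterval $J$ with $|J|\ge2$. The vector $\phi_J$ equals $\pm|J|^{-1/2}$ on the two halves of $J$.

Let $\mu$ be the law under which all these coefficients are independent centered Gaussians. The constant vector has coefficient variance $|B|^{-1/3}$, and $\phi_J$ has coefficient variance
$$v_J=\Lambda_1^2\,\Gamma\,|B|^{-4/3}\,|J|.$$
Each $k\in B$ lies in at most $\Gamma$ intervals $J$, so $\operatorname{Var}z_k\le C\Gamma^2|B|^{-4/3}$. Hence
$$\mathbb E_\mu H\le C\Gamma\sum_B|B|^{1/3}\le C\Gamma n^{1/3}.$$

Write $\Lambda\nabla\log\mu=u^0+u^1$, where $u^0$ is the component along the constant vectors. Then
$$\mathbb E_\mu|u^0|^2=\Lambda_1^2\sum_B|B|^{1/3}\le Cn^{1/3}.$$
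The vector $u^1$ sums to zero on each block. So $u^1=\sum_{k<n}U_kg_k$ with $U_k=\sum_{l\le k}u^1_l$, and $U_k=0$ unless $k$ and $k+1$ lie in the same block $B$.

The partial sums of $\phi_J$ vanish outside $J$ and are at most $|J|^{1/2}/2$ in absolute value. Therefore $U_k$ is a centered Gaussian with
$$\operatorname{Var}U_k\le\sum_{J\ni k}\frac{\Lambda_1^2|J|}{4v_J}\le\frac{|B|^{4/3}}4.\tag{24}$$

**The flow across pools.** Let $t_k=\Gamma^{1/2}\min(k,n-k)^{2/3}$ for $0\le k\le n$, and take
$$h=\sum_{k=1}^{n-1}(t_k+U_k)^+g_k\in\mathcal G.$$
Then
$$\Lambda\nabla\log\mu-h=u^0-\sum_kt_kg_k-\sum_k(t_k+U_k)^-g_k.$$
The second term has squared norm $\sum_k(t_k-t_{k-1})^2\le C\Gamma n^{1/3}$.

For the third term, a centered Gaussian $X$ with variance $v$ satisfies $\mathbb E[((t+X)^-)^2]\le v\,e^{-t^2/(2v)}$ for $t\ge0$. By (23) and (24), the mean squared norm of the third term is at most
$$Cn\cdot n^{4/3}e^{-2\Gamma}\le Cn^{1/3}.$$
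Lemma 5 now gives $K\le C\Gamma n^{1/3}\le Cn^{1/3}\log n$. ∎
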